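# A Short Proof of the Performance Theorem for Non-Convex Stochastic Network Optimization

Claude

*Autonomous unpublished manuscript*

Abstract— **This note gives a short, self-contained proof of Neely's performance theorem for primal-dual control of a stochastic network with a non-convex cost. The setting is the original one: i.i.d. events, bounded second moments, initially empty queues, feasible convex Lipschitz constraints, and a cost with a bounded continuous gradient. The algorithm meets all constraints, and if its time averages converge to a constant, that limit is first-order optimal to within $O(1/V)$, where $V>0$ is the weight on cost. The standard proof compares the algorithm with near-optimal stationary randomized policies, whose existence is a separate theorem. We construct no comparison policy, and use instead that an affine function has the same infimum on a set as on its closed convex hull. One scalar recursion then gives both the fixed $V$ and the variable $V$ results, with the second moment constant halved.**

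Index Terms— **Lyapunov drift, weak duality, virtual queues, opportunistic scheduling**

## I. Introduction

A network with backlogs $\boldsymbol{Q}(t)=(Q_1(t),\ldots,Q_K(t))$ is controlled over slots $t\in\{0,1,2,\ldots\}$. In each slot the controller sees a random event $\omega(t)$ and responds with an action $\alpha(t)\in\mathcal{A}_{\omega(t)}$. Fixed functions of $(\alpha(t),\omega(t))$ give non-negative arrival and service vectors $\boldsymbol{a}(t),\boldsymbol{b}(t)\in\mathbb{R}^K$, and attributes $\boldsymbol{x}(t)\in\mathbb{R}^M$ and $\boldsymbol{y}(t)=(y_0(t),\ldots,y_L(t))$. For any process, a bar denotes the expected time average, as in
$$\overline{\boldsymbol{x}}(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}\mathbb{E}\{\boldsymbol{x}(\tau)\}.$$
Neely [1] studies the following problem, in which the functions $g_l$ and the set $\mathcal{X}$ are convex but $f$ need not be:

$$\text{Minimize:}\quad \limsup_{t\to\infty}\,[\overline{y}_0(t)+f(\overline{\boldsymbol{x}}(t))]\tag{1}$$
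$$\text{Subject to:}\quad \limsup_{t\to\infty}\,[\overline{y}_l(t)+g_l(\overline{\boldsymbol{x}}(t))]\le 0\quad\forall l\in\{1,\ldots,L\}\tag{2}$$
$$\lim_{t\to\infty}\text{dist}(\overline{\boldsymbol{x}}(t),\mathcal{X})=0\tag{3}$$
$$\lim_{t\to\infty}\mathbb{E}\{Q_k(t)\}/t=0\quad\forall k\in\{1,\ldots,K\}\tag{4}$$

The main result there, [1, Theorem 3], concerns a greedy algorithm that linearizes $f$ at the running average of $\boldsymbol{x}(t)$ and weights this cost by a parameter $V$. The algorithm satisfies (2)-(4), and if its averages converge, the limit is first-order optimal to within $O(1/V)$. A companion result, [1, Theorem 4], removes the error by letting $V$ grow. We prove both in full.

The known argument is the drift-plus-penalty method [2][3], which builds on the stability analysis of Tassiulas and Ephremides [4]. One first shows that stationary randomized ("$\omega$-only") policies can match any feasible policy to within $\epsilon$. One then substitutes such a policy into a drift bound and lets $\epsilon\to0$. The first step is stated without proof in [1] and is developed in [3, Chapter 4]. The simplified analysis of convex problems in [5] quotes it from [3]. Wei and Neely [6] treat a different non-convex algorithm without a convergence assumption, again by comparison with stationary policies. Huang and Neely [7] compare with a dual function, which they bound through a strong duality theorem proved using Carathéodory's theorem and a separating hyperplane.

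Our proof is still a drift argument, and its squaring and telescoping steps are classical. It is simpler in three respects.

- We compare the algorithm with a point of a closed convex hull, and never ask whether a policy attains that point. The one-line estimate (16) and a compactness remark replace the existence theorem, the substituted policy, and the limit in $\epsilon$.
- A single convex function measures all constraint violations, so one use of Jensen's inequality handles every type of constraint.
- Fixed and variable $V$ share one proof. It includes the variable $V$ stability claim, whose proof is omitted in [1].

These steps have precedents. Estimate (16) is a form of weak duality, which serves a similar purpose in online allocation [8]. That expected time averages lie in the convex hull of one-slot means is used in [3][5][7]. Viewing all constraints as one convex target is the idea behind Blackwell's approachability [9], linked to online convex programs in [10] and to max-weight scheduling in [11]. Dividing the drift by a growing $V$ is taken from [1][12]. No result of these papers is used in our proofs.

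Section II sets out the model and the algorithm. Section III states and proves the theorem.

## II. The Model and the Algorithm

### A. Assumptions

The events $\omega(t)$ are i.i.d. The queues start empty and obey
$$Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+a_k(t).\tag{5}$$
Put $\boldsymbol{d}(t)\triangleq\boldsymbol{a}(t)-\boldsymbol{b}(t)$, and collect the outcome of slot $t$ in the vector
$$\boldsymbol{u}(t)\triangleq(\boldsymbol{d}(t),\boldsymbol{y}(t),\boldsymbol{x}(t)).$$

A *one-slot decision* selects an action in $\mathcal{A}_\omega$ as a measurable function of the event $\omega$ and of a random seed independent of $\omega$. Let $\mathcal{R}$ be the set of mean outcomes of such decisions. Every policy makes a one-slot decision in slot $t$, with its history and private randomness as the seed. Thus $\mathbb{E}\{\boldsymbol{u}(t)\}\in\mathcal{R}$ under every policy.

As in [1], we assume the following.

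- Under every one-slot decision, each entry of $\boldsymbol{a},\boldsymbol{b},\boldsymbol{x},\boldsymbol{y}$ has second moment at most $\sigma^2$.
- The set $\mathcal{X}\subset\mathbb{R}^M$ is compact and convex.
- Each $g_l$ is convex, with $|g_l(\boldsymbol{x})-g_l(\boldsymbol{x}')|\le\sum_m\nu_{l,m}|x_m-x_m'|$.
- The function $f$ is continuously differentiable, with $|\partial f/\partial x_m|\le\beta_m$.

Norms and distances are Euclidean.

### B. Stability and Feasibility

A process $X(t)$ is *mean rate stable* if $\mathbb{E}\{|X(t)|\}/t\to0$. A policy is *feasible* if it satisfies (2)-(4). Define the *violation* of a vector $\boldsymbol{u}=(\boldsymbol{d},\boldsymbol{y},\boldsymbol{x})$ by
$$\psi(\boldsymbol{u})\triangleq\max\big[d_1,\ldots,d_K,\;y_1+g_1(\boldsymbol{x}),\ldots,y_L+g_L(\boldsymbol{x}),\;\text{dist}(\boldsymbol{x},\mathcal{X})\big].$$
This function is non-negative, convex, and Lipschitz. Call its Lipschitz constant $\kappa$. Summing (5) gives $\overline{d}_k(t)\le\mathbb{E}\{Q_k(t)\}/t$, so every feasible policy has
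$$\lim_{t\to\infty}\psi(\overline{\boldsymbol{u}}(t))=0.\tag{6}$$
Conversely, (6) implies (2) and (3).

### C. Auxiliary Variables and Virtual Queues

The algorithm of [1] also picks a vector $\boldsymbol{\gamma}(t)\in\mathcal{X}$ in each slot. For $1\le l\le L$ and $1\le m\le M$ it keeps virtual queues, which start at zero:
$$Z_l(t+1)=\max[Z_l(t)+y_l(t)+g_l(\boldsymbol{\gamma}(t)),0],\tag{7}$$
$$H_m(t+1)=H_m(t)+\gamma_m(t)-x_m(t).\tag{8}$$
Arrange all queues in a vector of the same shape as $\boldsymbol{u}(t)$, with a zero in the position of $y_0$:
$$\boldsymbol{q}(t)\triangleq\big(\boldsymbol{Q}(t),\,(0,\boldsymbol{Z}(t)),\,-\boldsymbol{H}(t)\big).$$

*Lemma 1:* Under any policy, for all $t>0$,
$$\psi\big(\overline{\boldsymbol{u}}(t)-\mathbb{E}\{\boldsymbol{q}(t)\}/t\big)=0.\tag{9}$$

*Proof:* Write $\boldsymbol{u}(\tau)-\boldsymbol{q}(\tau+1)+\boldsymbol{q}(\tau)=(\boldsymbol{d}',\boldsymbol{y}',\boldsymbol{x}')$. The updates (5), (7), (8) give $d_k'\le0$, $y_l'\le-g_l(\boldsymbol{\gamma}(\tau))$, and $\boldsymbol{x}'=\boldsymbol{\gamma}(\tau)\in\mathcal{X}$. So this vector has zero violation. Average it over $\tau<t$, take expectations, and apply Jensen's inequality to $\psi$. □

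### D. The Decision Rule

Let $\boldsymbol{x}_{av}(t)\triangleq\frac1t\sum_{\tau<t}\boldsymbol{x}(\tau)$, with $\boldsymbol{x}_{av}(0)$ any value chosen before slot 0. The state of the algorithm is $\boldsymbol{\Theta}(t)\triangleq(\boldsymbol{q}(t),\boldsymbol{x}_{av}(t))$. Given deterministic weights $V(t)\ge0$, the state determines a *linearized cost* and a *score*:
$$c_t(\boldsymbol{u})\triangleq y_0+\nabla f(\boldsymbol{x}_{av}(t))\cdot\boldsymbol{x},$$
$$W_t(\boldsymbol{u},\boldsymbol{\gamma})\triangleq V(t)c_t(\boldsymbol{u})+\boldsymbol{Q}(t)\cdot\boldsymbol{d}+\sum_{l=1}^LZ_l(t)[y_l+g_l(\boldsymbol{\gamma})]+\boldsymbol{H}(t)\cdot(\boldsymbol{\gamma}-\boldsymbol{x}).$$

The algorithm observes $\omega(t)$ and chooses $\alpha(t)$ and $\boldsymbol{\gamma}(t)$ to minimize the score, possibly inexactly.

*Definition 1:* For $C\ge0$, a policy is a *$C$-approximation* if for every $t$, with probability 1,
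$$\mathbb{E}\{W_t(\boldsymbol{u}(t),\boldsymbol{\gamma}(t))\,|\,\boldsymbol{\Theta}(t)\}\le C+\inf_{\boldsymbol{u}\in\mathcal{R},\,\boldsymbol{\gamma}\in\mathcal{X}}W_t(\boldsymbol{u},\boldsymbol{\gamma}).\tag{10}$$

This covers every $C$-approximation in the sense of [1]. Up to an additive constant, the left side of (10) is the quantity [1, (27)] that is minimized there. Since $\omega(t)$ is independent of $\boldsymbol{\Theta}(t)$, each $W_t(\boldsymbol{u},\boldsymbol{\gamma})$ on the right is the value of that quantity under an available decision.

Define
$$N(t)\triangleq\|\boldsymbol{a}(t)\|^2+\|\boldsymbol{b}(t)\|^2+\sum_{l=1}^L[y_l(t)+g_l(\boldsymbol{\gamma}(t))]^2+\|\boldsymbol{\gamma}(t)-\boldsymbol{x}(t)\|^2,$$
and let $B$ be any constant with $\mathbb{E}\{N(t)\}\le B$ for all $t$. The constant of [1, (26)] qualifies. The moment bounds and compactness of $\mathcal{X}$ ensure that a finite $B$ exists and that $\boldsymbol{q}(t)$ is square integrable. Hence all expectations below are finite.

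The next lemma is the usual drift computation [2].

*Lemma 2:* On every sample path,
$$\tfrac12\|\boldsymbol{q}(t+1)\|^2-\tfrac12\|\boldsymbol{q}(t)\|^2+V(t)c_t(\boldsymbol{u}(t))\le\tfrac12N(t)+W_t(\boldsymbol{u}(t),\boldsymbol{\gamma}(t)).\tag{11}$$

*Proof:* For $Q,a,b\ge0$,
$$(\max[Q-b,0]+a)^2\le(Q-b)^2+2Qa+a^2=Q^2+2Q(a-b)+a^2+b^2.$$
Apply this to (5), square (7) using $\max[z,0]^2\le z^2$, and square (8). Sum the results, halve, and add $V(t)c_t(\boldsymbol{u}(t))$ to both sides. □

## III. Analysis of Performance

### A. Benchmarks

Let $\Gamma$ be the closed convex hull of $\mathcal{R}$. It is compact because $\mathcal{R}$ is bounded. Call $\boldsymbol{u}^*$ a *benchmark* if $\boldsymbol{u}^*\in\Gamma$ and $\psi(\boldsymbol{u}^*)=0$.

The results of [1] are stated relative to a set $\mathcal{Y}$. An $\omega$-only policy repeats a one-slot decision, so the definition of that set reads
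$$\mathcal{Y}\triangleq\bigcap_{n\ge1}Cl\big\{(\boldsymbol{y},\boldsymbol{x}):\ (\boldsymbol{d},\boldsymbol{y},\boldsymbol{x})\in\mathcal{R}\text{ and }\psi(\boldsymbol{d},\boldsymbol{y},\boldsymbol{x})\le1/n\text{ for some }\boldsymbol{d}\big\},$$
where $Cl$ denotes closure.

*Lemma 3:* Under a feasible policy, $\overline{\boldsymbol{u}}(t)$ has limit points, and all of them are benchmarks. Every point of $\mathcal{Y}$ is the $(\boldsymbol{y},\boldsymbol{x})$ part of a benchmark.

*Proof:* By compactness and continuity, a sequence in $\Gamma$ along which $\psi\to0$ has limit points, and all are benchmarks. The averages of a feasible policy form such a sequence, by (6). For $(\boldsymbol{y}^*,\boldsymbol{x}^*)\in\mathcal{Y}$, the definition supplies such a sequence whose $(\boldsymbol{y},\boldsymbol{x})$ parts tend to $(\boldsymbol{y}^*,\boldsymbol{x}^*)$. □

### B. The Main Theorem

*Theorem 1:* Suppose that the assumptions of Section II-A hold, that a feasible policy exists, and that all queues start at zero. Let $V(t)\ge0$ be non-decreasing with $V(t)/t\to0$, and run any $C$-approximation. Fix any benchmark $\boldsymbol{u}^*=(\boldsymbol{d}^*,\boldsymbol{y}^*,\boldsymbol{x}^*)$ (one exists by Lemma 3), and define
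$$r(t)\triangleq\mathbb{E}\{c_t(\boldsymbol{u}(t))-c_t(\boldsymbol{u}^*)\}=\mathbb{E}\big\{y_0(t)-y_0^*+\nabla f(\boldsymbol{x}_{av}(t))\cdot(\boldsymbol{x}(t)-\boldsymbol{x}^*)\big\}.$$

(a) All actual and virtual queues are mean rate stable, constraints (2)-(4) hold, and $\overline{\boldsymbol{\gamma}}(t)-\overline{\boldsymbol{x}}(t)\to\boldsymbol{0}$. For each $t>0$,
$$\frac{\mathbb{E}\{\|\boldsymbol{q}(t)\|\}}{t}\le\sqrt{\frac{2D}{t}},\qquad\psi(\overline{\boldsymbol{u}}(t))\le\kappa\sqrt{\frac{2D}{t}},\tag{12}$$
where $D$ is any number with $D\ge B/2+C-V(\tau)r(\tau)$ for all $\tau<t$. One valid choice is
$$D=B/2+C+2\sigma\Big(1+\sum_{m=1}^M\beta_m\Big)V(t).\tag{13}$$

(b) If $V(0)>0$, then for each $t>0$,
$$\frac1t\sum_{\tau=0}^{t-1}r(\tau)\le\frac1t\sum_{\tau=0}^{t-1}\frac{B/2+C}{V(\tau)}.\tag{14}$$

(c) Let $V(0)>0$. Suppose there are constants $\overline{\boldsymbol{x}}$, $\overline{y}_0$ such that $\boldsymbol{x}_{av}(t)\to\overline{\boldsymbol{x}}$ with probability 1, $\overline{\boldsymbol{x}}(t)\to\overline{\boldsymbol{x}}$, and $\overline{y}_0(t)\to\overline{y}_0$. Then
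$$\overline{y}_0+\nabla f(\overline{\boldsymbol{x}})\cdot\overline{\boldsymbol{x}}\le y_0^*+\nabla f(\overline{\boldsymbol{x}})\cdot\boldsymbol{x}^*+\lim_{t\to\infty}\frac{B/2+C}{V(t)}.\tag{15}$$

Inequality (15) is what [1] calls near local optimality, or local optimality when the last term vanishes. It is a first-order condition: it bounds the rate at which $y_0+f(\boldsymbol{x})$ can fall as one leaves the limit point in the direction of any benchmark.

*Proof:* (Theorem 1 part (a)) For a given state, $W_t(\cdot,\boldsymbol{x}^*)$ is affine. Any lower bound for it on $\mathcal{R}$ therefore survives convex combinations and limits, and so holds at $\boldsymbol{u}^*$. Since $\boldsymbol{x}^*\in\mathcal{X}$, (10) gives
$$\mathbb{E}\{W_t(\boldsymbol{u}(t),\boldsymbol{\gamma}(t))\,|\,\boldsymbol{\Theta}(t)\}-C\;\le\;\inf_{\boldsymbol{u}\in\mathcal{R}}W_t(\boldsymbol{u},\boldsymbol{x}^*)\;\le\;W_t(\boldsymbol{u}^*,\boldsymbol{x}^*)\;\le\;V(t)c_t(\boldsymbol{u}^*).\tag{16}$$
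In the last step the $\boldsymbol{H}$ term vanishes. The $\boldsymbol{Q}$ and $\boldsymbol{Z}$ terms are non-positive, because those queues are non-negative and $\psi(\boldsymbol{u}^*)=0$.

Let $\Phi(t)\triangleq\frac12\mathbb{E}\{\|\boldsymbol{q}(t)\|^2\}$, so that $\Phi(t)\ge\Phi(0)=0$. Taking expectations in (11) and (16) gives the scalar recursion
$$\Phi(t+1)-\Phi(t)+V(t)r(t)\le B/2+C.\tag{17}$$

Summing (17) gives $\Phi(t)\le Dt$. Hence $\mathbb{E}\{\|\boldsymbol{q}(t)\|\}\le\sqrt{2Dt}$, which is the first bound in (12). The second follows from (9) because $\psi$ is $\kappa$-Lipschitz.

Each of $\mathbb{E}\{|y_0(\tau)|\}$, $\mathbb{E}\{|x_m(\tau)|\}$, $|y_0^*|$, $|x_m^*|$ is at most $\sigma$. Thus $|r(\tau)|\le2\sigma(1+\sum_m\beta_m)$, and (13) is valid. With that choice $D/t\to0$, so (12) gives mean rate stability and (6), and hence (2)-(4). Finally, summing (8) gives $\overline{\boldsymbol{\gamma}}(t)-\overline{\boldsymbol{x}}(t)=\mathbb{E}\{\boldsymbol{H}(t)\}/t\to\boldsymbol{0}$. □

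*Proof:* (Theorem 1 parts (b) and (c)) Divide (17) at slot $\tau$ by $V(\tau)$, and use $V(\tau+1)\ge V(\tau)$:
$$r(\tau)\le\frac{B/2+C}{V(\tau)}+\frac{\Phi(\tau)}{V(\tau)}-\frac{\Phi(\tau+1)}{V(\tau+1)}.$$
Summed over $\tau<t$, the last two terms telescope to $-\Phi(t)/V(t)\le0$. This proves (b).

For (c), write the left side of (14) as
$$\overline{y}_0(t)-y_0^*+\nabla f(\overline{\boldsymbol{x}})\cdot(\overline{\boldsymbol{x}}(t)-\boldsymbol{x}^*)+\frac1t\sum_{\tau=0}^{t-1}\delta(\tau),$$
where $\delta(\tau)\triangleq\mathbb{E}\{[\nabla f(\boldsymbol{x}_{av}(\tau))-\nabla f(\overline{\boldsymbol{x}})]\cdot(\boldsymbol{x}(\tau)-\boldsymbol{x}^*)\}$. By the Cauchy-Schwarz inequality,
$$\delta(\tau)^2\le4M\sigma^2\,\mathbb{E}\{\|\nabla f(\boldsymbol{x}_{av}(\tau))-\nabla f(\overline{\boldsymbol{x}})\|^2\}.$$
The right side tends to zero by bounded convergence, as $\nabla f$ is bounded and continuous. Letting $t\to\infty$ in (14) gives (15). □

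### C. Fixed V and Variable V

It remains to match Theorem 1 with the original statements. By Lemma 3, parts (b) and (c) hold for every $(\boldsymbol{y}^*,\boldsymbol{x}^*)\in\mathcal{Y}$, and for every limit point of every feasible policy.

Taking $V(t)=V\ge0$ gives [1, Theorem 3]. Part (a) includes the case $V=0$. For $V>0$, the error in parts (b) and (c) is $(B/2+C)/V$, which is at most the original $(B+C)/V$. The finite-time bounds attached to that theorem also follow:

- The constant $D$ in [1, (34)] is an upper bound on $B+C+V\mathbb{E}\{c_t(\boldsymbol{u}^*)-c_t(\boldsymbol{u}(t))|\boldsymbol{\Theta}(t)\}$. (The formula printed for it should be read with absolute values around the differences that multiply $\beta_m$.) Taking expectations shows that this $D$ is valid in (12), which gives the queue bound [1, (35)].
- The violation bounds [1, (20)-(21)] are the identity $\overline{\boldsymbol{\gamma}}(t)-\overline{\boldsymbol{x}}(t)=\mathbb{E}\{\boldsymbol{H}(t)\}/t$ and the following consequence of (9) and the Lipschitz bound on $g_l$:
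$$\overline{y}_l(t)+g_l(\overline{\boldsymbol{x}}(t))\le\frac{\mathbb{E}\{Z_l(t)\}}{t}+\sum_{m=1}^M\nu_{l,m}\frac{|\mathbb{E}\{H_m(t)\}|}{t}.$$

Taking $V(t)=V_0(1+t)^\rho$ with $V_0>0$ and $0<\rho<1$ gives [1, Theorem 4]. The last term of (15) is then zero. In addition, (12) and (13) show that $\mathbb{E}\{\|\boldsymbol{q}(t)\|\}/t$ and the constraint violations are $O(t^{-(1-\rho)/2})$.

## IV. Conclusions

The primal-dual guarantees of [1] can be proved under their original assumptions without an optimality theory for stationary policies. Because the score is affine in the outcome, a greedy decision competes with every point in the closed convex hull of one-slot means, and that hull contains the limit points of all feasible policies. Together with the usual drift computation, this yields the recursion (17), from which the stability and cost bounds follow for both fixed and variable $V$. As in [1], the optimality statement about the limit is first-order and assumes that the time averages converge.
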